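# Blind Statistical Compressive Sensing of Gaussian Mixture Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals in $\mathbb R^N$ follow an unknown mixture, and each is observed only through its own $M\times N$ Gaussian matrix, without measurement noise. It is shown that an instance optimal, piecewise linear decoder can be computed from these measurements alone. On every Gaussian or log-concave component of weight at least $w$, its mean square error is at most a constant times the error of that component's $k$ leading principal directions, plus $\varepsilon$ times its energy. For each fixed $\delta>0$, this takes $M=k^{1+\delta}(\log\frac1w)^{O(\log\log\frac1w)}+O(\log\log\frac1\varepsilon)$ measurements per signal. The numbers of signals and of real arithmetic operations are polynomial in $N$, $1/w$ and $1/\varepsilon$, with constants and degree depending on $\delta$. A second algorithm needs only $M=O(k+\log\frac1w+\log\log\frac1\varepsilon)$, which is optimal for fixed small $\varepsilon$, at a cost quasi-polynomial in $1/w$. No separation, genericity or conditioning is assumed, and the rest of the mixture is arbitrary.

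**Index Terms:** Compressive sensing, Gaussian mixture models, blind reconstruction, instance optimality.

## 1. Introduction

Statistical compressive sensing (SCS), introduced by Yu and Sapiro [1], treats the signal $x\in\mathbb R^N$ as a random vector. An encoder $\Phi\in\mathbb R^{M\times N}$ produces $\Phi x$, and a decoder $\Delta$ is judged by its average error. For a distribution $\nu$ with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the benchmark is $\sigma_k^2(\nu)=\sum_{i>k}\lambda_i$. When $\nu$ is a known Gaussian, $O(k)$ Gaussian measurements and a linear decoder come within a constant of it [1, 2].

The experiments in [1] go much further than this theory. The signals there are described by a Gaussian mixture model (GMM) that is not known. An iterative algorithm, MAP-EM, fits it to the compressed data, and no error bound is given. We call this problem *blind SCS*. There are two obstacles. Treating $J$ components as one Gaussian costs about $Jk$ measurements when they are orthogonal. Learning the mixture density is expensive even from uncompressed signals, since statistical query algorithms have complexity $N^{\Omega(J)}$ [3].

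This paper shows that both costs can be avoided. Let $\nu$ be any log-concave component, of weight at least $w$, of the signal distribution. From noiseless measurements with an independent Gaussian matrix for each signal, we compute a decoder that with high probability satisfies
$$
\mathbb E_{x\sim\nu,\Phi}\|x-\Delta(\Phi x)\|^2\le C_0\,\sigma_k^2(\nu)+\varepsilon\,\mathbb E_\nu\|x\|^2 . \tag{1}
$$
For $J$ components of comparable weights, and fixed $\varepsilon$ and $\delta$, the results are as follows.

| | Measurements per signal | Signals and operations | $C_0$ |
|---|---|---|---|
| Theorem 1 | $k^{1+\delta}(\log J)^{O(\log\log J)}$ | $(NJ)^{O(1)}$ | depends on $\delta$ |
| Theorem 2 | $O(k+\log J)$ | $N^{O(1)}J^{O(\log J)}$ | absolute |

Reconstruction under a known prior is analyzed in [4, 5]. Blind compressed sensing was formulated in [6]. The closest results concern signals lying exactly on a union of subspaces. Silva et al. [7] prove uniqueness through an exhaustive search and give a locally convergent algorithm. Ongie et al. [8] study completion of tensors of order $r$, with identifiability from about $kJ^{1/r}$ entries per signal for generic subspaces. List-decodable subspace recovery [9, 10] uses uncompressed signals, and those algorithms take time $N^{\mathrm{poly}(1/w)}$ to reach small error. To my knowledge, (1) was not known in polynomial or quasi-polynomial time with $M$ close to $k$.

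Several tools are borrowed. Implicit projections of moment tensors are due to Liu and Li [11], see also [12]. Paying for a random choice by the mass it removes follows the multi-filter of [13]. Reweighting by squares of linear forms appears in [14], and the normalized covariance update resembles Tyler's iteration [15].

Section 2 reduces (1) to finding a list of subspaces, one of which fits $\nu$. Section 3 fits a single Gaussian model to weighted data. When that fit stalls, the weights must be changed in favor of $\nu$. Section 4 does this in polynomial time, and Section 5 does it with the optimal number of measurements. Section 6 states the consequences for GMM and the lower bound.

In the rest of the paper, the training data are independent pairs $(\Phi_i,\Phi_ix_i)$. Here $x_i$ follows an arbitrary distribution $\mu$, and $\Phi_i$ is independent of $x_i$ with independent $\mathcal N(0,1)$ entries. Algorithms use exact real arithmetic, eigendecompositions and Gaussian random numbers. We assume $M<N$, since otherwise $x$ is recovered exactly. We take $k\ge1$ and $w,\varepsilon\in(0,1/16]$, and put
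$$B=\lceil\log_2(1/\varepsilon)\rceil,\qquad q=\lceil\log_2(1/w)\rceil+2 .$$
The letters $c,C$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$. A leading eigenspace whose requested dimension is too large means the whole space.

Log-concavity is used only through the following inequalities [16, Theorems 7 and 8]. If $x$ is log-concave, $A$ is a matrix and $s^2=\mathbb E\|Ax\|^2>0$, then
$$
\Pr(\|Ax\|\le ts)\le Ct\quad(t>0),\qquad (\mathbb E\|Ax\|^j)^{1/j}\le Cjs\quad(j\ge2). \tag{2}
$$
The second implies $\Pr(\|Ax\|\ge Cts)\le e^{-t}$ for $t\ge1$.

## 2. Piecewise Linear Decoder for Blind SCS

**Definition 1.** A *component* of $\mu$ is a log-concave distribution $\nu$ with $\mu\ge w\nu$. An algorithm that receives $k,w,\varepsilon$ and the training data is *blindly instance optimal* of order $k$, with constant $C_0$, if for every $\mu$ and every component $\nu$ its decoder satisfies (1) with probability at least $1-w\varepsilon$.

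Fix a component and let $\Sigma=\mathbb E_\nu xx^T$. Our decoders map $0$ to $0$, so we assume $\Sigma\ne0$. The mean of $\nu$ adds at most one dimension to $\Sigma$. After replacing $k$ by $k+1$, we may therefore assume $k\ge2$ and prove (1) with
$$\tau=\sum_{i>k}\lambda_i(\Sigma)$$
in place of $\sigma_k^2(\nu)$. A constant factor in front of $\varepsilon$ is removed by rescaling $\varepsilon$.

For a subspace $F$ of dimension $d<M$, let $\hat x_F\in F$ minimize $\|\Phi x-\Phi\hat x_F\|$, and let $\rho_F=\|\Phi x-\Phi\hat x_F\|^2/M$. For fixed $x$, the classical distributions of Gaussian linear regression are
$$
\rho_F\sim\operatorname{dist}(x,F)^2\,\frac{\chi^2_{M-d}}M,\qquad
\|x-\hat x_F\|^2\sim\operatorname{dist}(x,F)^2\Big(1+\frac{\chi^2_d}{\chi^2_{M-d+1}}\Big), \tag{3}
$$
where the last two chi-square variables are independent. For a finite family $\mathcal F$, the piecewise linear decoder $\Delta_{\mathcal F}$ returns the $\hat x_F$ with smallest $\rho_F$.

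**Lemma 1.** *Suppose the members of $\mathcal F$ have dimension at most $d\ge1$, and $M\ge C(d+\log|\mathcal F|)$. For every $x$,*
$$\|x-\Delta_{\mathcal F}(\Phi x)\|^2\le\zeta\min_{F\in\mathcal F}\rho_F,\qquad\text{where }\ \mathbb E_\Phi\zeta^2\le C .$$

*Proof.* Put $\zeta_F=\|x-\hat x_F\|^2/\rho_F$, with $0/0=0$, and $\zeta=\max_F\zeta_F$. Let $j=M/32$. By (3), Hölder's inequality and the moments of chi-square variables, $\|\zeta_F\|_{L^j}\le C$. Hence $\|\zeta\|_{L^2}\le C|\mathcal F|^{1/j}\le C$. ∎

A long list can be shortened using compressed data, so its length does not affect $M$.

**Proposition 1.** *Let $\mathcal L$ be a list of subspaces of dimension at most $d$, and let $M\ge C(d+\log(B/w))$. With $(N|\mathcal L|B/w)^{O(1)}$ fresh signals and operations, one can select a family $\mathcal F$ of size $(B/w)^{O(1)}$ such that, with probability at least $1-w\varepsilon/2$,*
$$\mathbb E_{\nu,\Phi}\|x-\Delta_{\mathcal F}(\Phi x)\|^2\le C\alpha,\qquad \alpha=\min_{F\in\mathcal L}\mathbb E_\nu\operatorname{dist}(x,F)^2+\varepsilon\operatorname{Tr}\Sigma .$$

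*Proof.* Let $\tilde\rho_F=\max(\rho_F,\varepsilon\|\Phi x\|^2/M)$ and $\tilde\rho_{\mathcal F}=\min_{F\in\mathcal F}\tilde\rho_F$. A *pass* with parameter $b$ takes a fresh validation set. While some $F\in\mathcal L$ has $\tilde\rho_F<\tilde\rho_{\mathcal F}/2$ on at least a fraction $bw/2$ of this set, it adds $F$ to $\mathcal F$.

Each signal can be improved in this way at most $B$ times, so the pass adds at most $2B/(bw)$ subspaces. At most $(|\mathcal L|+1)^{1+2B/(bw)}$ pairs $(\mathcal F,F)$ can arise. By Hoeffding's inequality, a validation set of the stated size estimates all their probabilities within $bw/2$, except with probability $w\varepsilon/4$. Since $\mu\ge w\nu$, the pass then ends with
$$
\Pr\nolimits_{\nu,\Phi}(\tilde\rho_{\mathcal F}>2\tilde\rho_F)\le b\qquad\text{for all }F\in\mathcal L. \tag{4}
$$

Start from the zero subspace and make a pass with $b=1/4$. The result $\mathcal F_1$ has size at most $s=\lceil8B/w\rceil+1$. Let $F_*$ attain the minimum in $\alpha$. By (2) and (3), $\|\tilde\rho_{F_*}\|_{L^2}\le C\alpha$.

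By (4), Lemma 1 and Markov's inequality, $\min_{F\in\mathcal F_1}\operatorname{dist}(x,F)^2\le C\alpha$ with $\nu$-probability at least $1/2$. A single $F_1\in\mathcal F_1$ thus satisfies this bound with probability at least $1/(2s)$. Now (2) gives $\mathbb E_\nu\operatorname{dist}(x,F_1)^2\le Cs^2\alpha$, and hence $\|\rho_{F_1}\|_{L^4}\le Cs^2\alpha$.

Continue from $\mathcal F_1$ with a pass with $b=s^{-8}$. Then $\min_{\mathcal F}\rho_F\le2\tilde\rho_{F_*}+\rho_{F_1}1_{\mathcal B}$, where $\Pr(\mathcal B)\le s^{-8}$. By Hölder's inequality, the right side has $L^2$ norm at most $C\alpha$. Lemma 1 and the Cauchy–Schwarz inequality finish the proof. ∎

## 3. Learning from Compressed Signals – a Single Gaussian Model at First

The algorithms maintain a matrix $S\succeq0$, which plays the role of a model covariance. Let $F_S$ be the span of its eigenvectors with eigenvalue at least $1$. We keep $\dim F_S\le8K$, for a parameter $K\ge k$ chosen later. Put
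$$T=(I+S)^{-1/2},\qquad \ell=\mathbb E_\nu\|Tx\|^2,\qquad \Lambda=T\Sigma T/\ell .$$
The quantities $\ell$ and $\Lambda$ appear only in the analysis. Since $\operatorname{dist}(x,F_S)^2\le2\|Tx\|^2$, the goal is to make $\ell$ small. We have $\operatorname{Tr}\Lambda=1$. As $T$ is a contraction, every orthogonal projector $P$ satisfies
$$
\sum_{i>k}\lambda_i(P\Lambda P)\le\tau/\ell . \tag{5}
$$

The rows of each sensing matrix are divided into blocks. The first block $\Phi_0$ has $16K+2$ rows and gives the least squares fit $\hat x\in F_S$. With $S$ inverted on $F_S$, define
$$R^2=\|x-\hat x\|^2+\hat x^TS^{-1}\hat x,\qquad p=Tx/R ,$$
and set $p=0$ if $x=0$. The normalized signal $p$ is not observed, but every further block gives a noisy copy of it.

**Lemma 2.** *We have $\|p\|\le1$ and $\mathbb E_{\nu,\Phi_0}R^2\le24\ell$. From a further block of $m$ rows one can compute a vector $z$, called a* probe*, whose law given $(x,\Phi_0)$ is that of*
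$$
z=\frac{\chi\,p+(I-pp^T)^{1/2}g}{\mathbb E\chi}, \tag{6}
$$
*with $\chi\sim\chi_m$ and $g\sim\mathcal N(0,I)$ independent. Its conditional mean is $p$ and its conditional covariance is at most $(2/m)I$. Probes from different blocks are conditionally independent.*

*Proof.* By (3), $\mathbb E_{\Phi_0}\|x-\hat x\|^2\le4\|Tx\|^2$. Also $\hat x^TS^{-1}\hat x\le2\|T\hat x\|^2\le4\|Tx\|^2+4\|x-\hat x\|^2$. This bounds $\mathbb ER^2$.

Put $\xi=(x-\hat x,\,S^{-1/2}\hat x)\in\mathbb R^{2N}$ and $A=[\,T,\ TS^{1/2}\,]$. Then $\|\xi\|=R$, $A\xi=Tx$ and $AA^T=I$, so $\|p\|\le1$. Append $N$ simulated Gaussian columns to the block, obtaining $\Psi$. The vector $\Psi\xi$ is computable. Set
$$z=\frac{A\Psi^T\Psi\xi}{\|\Psi\xi\|\,\mathbb E\chi}.$$
Splitting the rows of $\Psi$ along $\xi$ and $\xi^\perp$ gives (6). If $\Psi\xi=0$, which almost surely means $x=0$, return $g/\mathbb E\chi$. The covariance bound follows from $\operatorname{Var}\chi\le1$ and $(\mathbb E\chi)^2\ge m/2$. ∎

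The algorithms also give each signal a weight $W\in[0,1]$. It is a product of factors called *tests*, and a test keeps using the matrix $S$ with which it was created. Given $(x,\Phi_0)$, the weight is independent of all unused blocks. Write $Z=\mathbb E_\mu W$. A number $Z_0$, specified later, will be a lower bound for $Z$ whenever it matters.

**A trial.** Start from $S=0$ and $W=1$. Perform $2B+q$ rounds, stopping early once $q$ tests have been made. Every step uses fresh signals. A round has two steps.

1. Estimate $H=\mathbb E_\mu[Wpp^T]$ within $Z_0/K$ in operator norm. Let $G$ project onto the $K$ leading eigenvectors of the estimate.
2. Toss a fair coin to choose between two moves.
   - *Update.* Replace $S$ by $S+2T^{-1}GT^{-1}$. Then halve $S$ as long as $\dim F_S>8K$.
   - *Test.* Multiply $W$ by a new test.

The trial outputs all the subspaces $F_S$ it visits.

In step 1 we average $\hat Wzz'^T$ and symmetrize. Here $z,z'$ are probes from two reserved blocks, and $\hat W\in[-1,1]$ is either $W$ or a conditionally unbiased estimate of it. As $\mathbb E(\|z\|^2\mid x,\Phi_0)\le3N$, using $C(NK/Z_0)^2$ signals gives the required accuracy with probability at least $1/2$. If the estimate is accurate and $Z\ge Z_0$, then $\operatorname{Tr}H\le Z$ implies
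$$
v^THv\le\frac{3Z}{K}\|v\|^2\qquad\text{for all }v\in\ker G. \tag{7}
$$

**Lemma 3.** *If every update is made when $\operatorname{Tr}(G\Lambda)\ge3/4$, then $\ell\le2^{-j/2}\operatorname{Tr}\Sigma$ after $j$ updates.*

*Proof.* Before halving, an update replaces $I+S$ by $T^{-1}(I+2G)T^{-1}$. This multiplies $\ell$ by $1-\frac23\operatorname{Tr}(G\Lambda)\le\frac12$, and it multiplies $\det(I+S)$ by $3^K$. A halving at most doubles $\ell$, and it divides the determinant by at least $(4/3)^{8K}\ge9^K$. The determinant starts at $1$ and never falls below $1$. So $j$ updates involve at most $j/2$ halvings. ∎

Call a state *solved* if $\ell\le\max(C_*\tau,\varepsilon\operatorname{Tr}\Sigma)$, where $C_*$ is chosen later. Call a round *stalled* if the state is unsolved and $\operatorname{Tr}(G\Lambda)<3/4$. By Lemma 3, if no update is made in a stalled round, then at most $2B$ updates occur before a solved state is reached. It remains to design tests for the stalled rounds.

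## 4. Performance Bounds in Polynomial Time

In a stalled round, $\nu$ has directions in $\ker G$ with normalized variance at least of order $1/k$. By (7), the weighted data have variance at most $3/K$ in those directions. There are two difficulties: finding such a direction from very noisy probes, and choosing it among many candidates without losing a factor $w$ at every test.

### 4.1. From Compressed Signals to Candidate Directions

**Lemma 4.** *Fix $c_0,\delta\in(0,1)$. There are $\eta>0$ and $C_\delta$, depending only on $c_0$ and $\delta$, with the following property. Put*
$$r=\Big\lceil\frac{4\log(1/w)}{\delta\log k}\Big\rceil,\qquad L=\lceil C_\delta k^{1+\delta}\rceil .$$
*Let $p$ be a random vector in the unit ball of $\mathbb R^N$. Let $V$ be an unknown subspace of dimension at most $k$, with projector $P_V$, such that with probability at least $w/2$,*
$$
\|P_Vp\|\ge c_0,\qquad\|p-P_Vp\|\le\eta/2 . \tag{8}
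$$
*Suppose each draw of $p$ is observed through $2r$ conditionally independent unbiased copies, each with covariance at most $I/L$. With $(N/w)^{C_\delta}$ draws and operations, one can compute at most $w^{-C_\delta}$ unit vectors such that, with probability at least $1/2$, one of them has $\|P_Vv\|\ge\eta^2/12$.*

*Proof.* Constants in this proof may depend on $c_0$. Given $p$, each copy $z$ satisfies $\mathbb Ezz^T\preceq2I$.

*Step 1: a small subspace of tensors.* Let $D=\lceil(C_1k)^r/w\rceil$ with $C_1$ large. The choice of $r$ gives
$$D\le k\,w^{-C_\delta},\qquad D\le2(C_1k^{1+\delta/4})^r .$$
We build projectors $\Pi_s$ on $(\mathbb R^N)^{\otimes s}$ of rank at most $D$, starting from $\Pi_0=1$. Estimate the second moment matrix of $(\Pi_{s-1}\otimes I)p^{\otimes s}$ within $1/D$ in operator norm. Let $\Pi_s$ project onto the $D$ leading eigenvectors of the estimate, inside the range of $\Pi_{s-1}\otimes I$.

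Only the matrices $O_s$ expressing each orthonormal basis in terms of the previous one are stored. They have size at most $D\times DN$. The coordinates of $\Pi_s(v_1\otimes\cdots\otimes v_s)$ are given by $f_0=1$ and $f_s=O_s(f_{s-1}\otimes v_s)$.

For independent copies, $(\Pi_{s-1}\otimes I)(z_1\otimes\cdots\otimes z_s)$ is conditionally unbiased, with mean square norm at most $2^sDN$. The outer product of two such vectors estimates the second moment matrix. Thus $(2^rDN)^{O(1)}$ draws and operations make all estimates accurate with probability at least $0.9$. Condition on accurate estimates, and write $\Pi=\Pi_r$.

Each second moment matrix has trace at most $1$. So the discarded part $d_s=(\Pi_{s-1}\otimes I-\Pi_s)p^{\otimes s}$ satisfies $\|\mathbb Ed_sd_s^T\|\le3/D$. Telescoping gives $(I-\Pi)p^{\otimes r}=\sum_sd_s\otimes p^{\otimes(r-s)}$. With $h=P_Vp$, it follows that
$$\|\Pi p^{\otimes r}\|\ \ge\ \langle h^{\otimes r},\Pi p^{\otimes r}\rangle\ \ge\ \|h\|^{2r}-\sum_{s\le r}\|P_V^{\otimes s}d_s\| .$$
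The last sum has mean square at most $3r^2k^r/D$. For $C_1$ large, it exceeds $c_0^{2r}/2$ with probability at most $w/4$. Put $c_1=c_0^2/2$. With probability at least $w/4$, a fresh $p$ therefore satisfies
$$
\|\Pi p^{\otimes r}\|\ge c_1^r,\qquad\|p-h\|\le\eta/2 . \tag{9}
$$

*Step 2: the candidates.* For vectors $v_1,\dots,v_s$, and with $(e_i)$ the canonical basis, define
$$a_s=\sum_{i_{s+1},\dots,i_r}\|\Pi(v_1\otimes\cdots\otimes v_s\otimes e_{i_{s+1}}\otimes\cdots\otimes e_{i_r})\|^2 .$$
Then $a_0\le D$ and $a_s=v_s^T\Theta_sv_s$, where $\Theta_s\succeq0$ depends on $v_1,\dots,v_{s-1}$ and has trace $a_{s-1}$. These matrices are computable in polynomial time. Indeed $a_s=f_s^T\Xi_sf_s$, where $\Xi_r=I$ and $\Xi_{s-1}$ is the partial trace of $O_s^T\Xi_sO_s$ over $\mathbb R^N$.

Take copies $z_1,\dots,z_{r+1}$ of a fresh $p$. For each pattern $\omega\in\{0,1\}^r$, proceed through $s=1,\dots,r$. Let $P_s$ project onto the $L$ leading eigenvectors of $\Theta_s$, with a fixed rule for ties, and put
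$$v_s=P_sz_s\ \text{ if }\omega_s=1,\qquad v_s=(I-P_s)z_s\ \text{ if }\omega_s=0 .$$
Output all the nonzero vectors $P_sz_{r+1}$, normalized.

*Step 3: some $P_s$ captures part of $p$.* Fix $p$ satisfying (9). Let $u=\Pi p^{\otimes r}/\|\Pi p^{\otimes r}\|$ and $X_\omega=\langle u,v_1\otimes\cdots\otimes v_r\rangle$. Summing over $\omega_r$, then $\omega_{r-1}$, and so on, gives
$$\sum_\omega X_\omega=\langle u,z_1\otimes\cdots\otimes z_r\rangle .$$
The mean of this sum is at least $c_1^r$. Fix a pattern with $\mathbb EX_\omega\ge(c_1/2)^r$, and let $j$ be its number of ones.

Given the past, $\mathbb Ea_s\le2a_{s-1}$ if $\omega_s=1$. If $\omega_s=0$, then $\mathbb Ea_s\le2a_{s-1}/L$, because the mean and the noise of $z_s$ each contribute at most $a_{s-1}/L$. Since $X_\omega^2\le a_r$,
$$(c_1/2)^{2r}\le D\,2^rL^{-(r-j)} .$$
As $(1+\delta)(1-\delta/4)\ge1+\delta/4$, a large enough $C_\delta$ forces $j>\delta r/4$.

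Let $\mathcal E$ be the event that $\|P_sp\|<\eta$ for all $s$. Contract $u$ with $v_1,v_2,\dots$ in turn. Step $s$ multiplies the conditional mean square norm by at most $\|\mathbb E(v_sv_s^T\mid\text{past})\|$. This factor is always at most $2$. It is at most $\eta^2+1/L\le2\eta^2$ when $\omega_s=1$ and $\|P_sp\|<\eta$, and the latter condition depends only on the past. Hence
$$\mathbb EX_\omega^2\le2^r,\qquad\mathbb E[X_\omega^21_{\mathcal E}]\le2^r(2\eta^2)^{\delta r/4}.$$
Choose $\eta$ so that $2(2\eta^2)^{\delta/4}\le(c_1/4)^2$. The Cauchy–Schwarz inequality gives
$$(c_1/2)^r\le(c_1/4)^r+\big(2^r\Pr(\mathcal E^c)\big)^{1/2},$$
and so $\Pr(\mathcal E^c)\ge c^r$.

*Step 4: conclusion.* Suppose $\|P_sp\|\ge\eta$. By (9), $\langle h,P_sz_{r+1}\rangle$ has mean at least $\eta^2/2$. Its variance is at most $1/L$, and $\mathbb E\|P_sz_{r+1}\|^2\le2$. Take $C_\delta\ge64\eta^{-4}$. With probability at least $1/2$, the inner product is at least $\eta^2/4$ and the norm is at most $3$. The corresponding candidate has $\|P_Vv\|\ge\eta^2/12$.

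One draw thus succeeds with probability at least $wc^r/8$. Repeating Step 2 for $C^r/w$ draws proves the lemma. ∎

**Proposition 2.** *There are $C_*$ and $\theta_0=c_\delta/k$, with $C_*$ and $c_\delta>0$ depending only on $\delta$, such that the following holds. In a stalled round, one can compute a set $\mathcal V_0$ of at most $w^{-C_\delta}$ unit vectors in $\ker G$ which, with probability at least $1/2$, contains a $v$ with $v^T\Lambda v\ge\theta_0$. This takes $(N/w)^{C_\delta}$ signals and operations, and $4rL$ rows besides $\Phi_0$.*

*Proof.* Let $\gamma\le1/16$ and $C_*=1/\gamma$. Among the $k$ leading eigenvectors of $(I-G)\Lambda(I-G)$, take those with eigenvalue at least $\gamma/k$, and let $V$ be their span. By (5), the other eigenvalues sum to at most $2\gamma$. So $\operatorname{Tr}(P_V\Lambda)\ge1/8$.

By (2), Lemma 2 and Markov's inequality, with $\nu$-probability at least $1/2$,
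$$c\sqrt\ell\le\|P_VTx\|\le R\le C\sqrt\ell,\qquad\|(I-G-P_V)Tx\|\le C\sqrt{\gamma\ell}.$$
Thus $(I-G)p$ satisfies (8) under $\mu$, with an absolute $c_0$, once $\gamma$ is a small multiple of $\eta^2$. Apply Lemma 4 inside $\ker G$ to unweighted signals, using projected probes of $2L$ rows. For $v\in\ker G$ we have $v^T\Lambda v\ge(\gamma/k)\|P_Vv\|^2$. ∎

### 4.2. From Candidate Directions to a Test

Let $n=w^{-C_\delta}$ bound $|\mathcal V_0|$, with $C_\delta$ large enough that $q\le\log n$. For a large absolute $C_2$, put
$$\Gamma=(C_2\log n)^7,\qquad n_i=n^{(3/4)^i},\qquad\theta_i=\theta_0(2\Gamma^2)^{-i}.$$
Let $i_*$ be the first index with $n_{i_*}\le\Gamma$, so that $i_*\le4\log\log n$. Set
$$
Z_0=w/2,\qquad K=\lceil5\Gamma^2/\theta_{i_*}\rceil\le k\exp\!\big(C_\delta(\log\log\tfrac1w)^2\big). \tag{10}
$$
In this section each test is a $\{0,1\}$-valued function of one probe $z$, taken from its own block of $K$ rows. In particular, $W$ is observed.

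**Lemma 5.** *Let $x\sim\nu$. With probability at least $1-1/(4q)$,*
$$\langle v,z\rangle^2\le\Gamma\,(v^T\Lambda v+1/K)\qquad\text{for all }v\in\mathcal V_0 .$$
*For each fixed $v\in\mathcal V_0$, with probability at least $1-1/(4q)$, we have $\langle v,z\rangle^2\ge v^T\Lambda v/\Gamma$.*

*Proof.* Use (6), (2) and Markov's inequality. For $C$ large, each of the following fails with probability at most $1/(20q)$:

- $\ell/(Cq^2)\le\|Tx\|^2\le R^2\le Cq\ell$;
- $1/(Cq)\le\chi/\mathbb E\chi\le C\sqrt q$;
- $\langle v,Tx\rangle^2\le C\ell\,v^T\Lambda v\,\log^2n$ for all $v\in\mathcal V_0$;
- the squared Gaussian term of $\langle v,z\rangle$ is at most $C(\log n)/K$ for all $v\in\mathcal V_0$.

These give the first claim.

For a fixed $v$, (2) also gives $\langle v,Tx\rangle^2\ge\ell\,v^T\Lambda v/(Cq^2)$, except with probability $1/(20q)$. A Gaussian variable with mean $a$ and any variance lies in $(-t|a|,t|a|)$ with probability at most $Ct$, for $t\le1/2$. Apply this to $\langle v,z\rangle$ given $p$ and $\chi$, with $t=c/q$. Together with the first two items, this gives $\langle v,z\rangle^2\ge v^T\Lambda v/(Cq^7)$. ∎

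The test is chosen in stages, with $|\mathcal V_i|\le n_i$ at stage $i$. Say that $v\in\mathcal V_i$ *fires* on a signal if $\langle v,z\rangle^2\ge\theta_i/\Gamma$. Define
$$U_v=1\{v\text{ fires, and at most }\sqrt{n_i}\text{ members of }\mathcal V_i\text{ fire}\},\qquad m_v=\mathbb E_\mu[WU_v].$$
At a stage $i<i_*$, take one of three options uniformly at random.

- **(a)** Let $\mathcal V_{i+1}$ be a random subset of $\lfloor n_{i+1}\rfloor$ members of $\mathcal V_i$.
- **(b)** Estimate every $m_v$ within $Z_0n_i^{-1/4}$, with joint success probability at least $1/2$. Let $\mathcal V_{i+1}$ consist of the $\lfloor n_{i+1}\rfloor$ members with the largest estimates.
- **(c)** Stop, and return $U=U_v$ for a uniformly random $v\in\mathcal V_i$.

In (a) and (b), a smaller set is kept whole. At stage $i_*$, return $U=1\{v\text{ fires}\}$ for a uniformly random $v\in\mathcal V_{i_*}$. The whole procedure has polynomial cost.

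The next result says that the chance of choosing a correct test is paid for by the weight that the test removes.

**Proposition 3.** *Consider a stalled round in which (7) holds and $Z\ge Z_0$. Let $Z'=\mathbb E_\mu[WU]$. There is an event $\mathcal G$, concerning the random construction of $U$, on which*
$$\Pr\nolimits_\nu(U=0)\le\frac1{2q},\qquad Z'\le Z/2,$$
*and such that $\mathbb E\big[1_{\mathcal G}(Z/Z')^{15}\big]\ge1$.*

*Proof.* We maintain the invariant that $\mathcal V_i$ contains a vector $v_*$ with $v_*^T\Lambda v_*\ge\theta_i$. By Proposition 2, it holds at $i=0$ with probability at least $1/2$. Suppose it holds at a stage $i<i_*$.

*Case 1: more than $\sqrt{n_i}$ members satisfy $v^T\Lambda v\ge\theta_{i+1}$.* Option (a) keeps one of them with probability at least $1-(1-n_i^{-1/2})^{\lfloor n_i^{3/4}\rfloor}\ge1/2$.

Suppose from now on that Case 1 fails. On the first event of Lemma 5, a member with $v^T\Lambda v<\theta_{i+1}$ has $\langle v,z\rangle^2<2\Gamma\theta_{i+1}=\theta_i/\Gamma$, so it does not fire. On the second event, $v_*$ fires. Hence $\Pr_\nu(U_{v_*}=0)\le1/(2q)$. By the definition of $U_v$, we also have $\sum_vm_v\le Z\sqrt{n_i}$.

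*Case 2: $m_{v_*}>3Zn_i^{-1/4}$.* With accurate estimates, every member ranked at least as high as $v_*$ has $m_v>Zn_i^{-1/4}$. There are fewer than $n_i^{3/4}$ such members, so option (b) keeps $v_*$.

*Case 3: $m_{v_*}\le3Zn_i^{-1/4}$.* Option (c) picks $v_*$ with probability at least $1/n_i$. Then $Z/Z'\ge n_i^{1/4}/3\ge n_i^{1/5}$, since $n_i>\Gamma$ is large.

If the invariant reaches stage $i_*$, then $v_*$ is picked with probability at least $1/\Gamma$. Lemma 5 bounds $\Pr_\nu(U=0)$. By (7) and Lemma 2, $\mathbb E_\mu[W\langle v_*,z\rangle^2]\le5Z/K$. Markov's inequality and (10) give $Z'\le Z/\Gamma$.

Let $\mathcal G$ be the event that the invariant holds throughout, the indicated option is always taken, and $v_*$ is finally picked. The final pick is reached correctly with probability at least $6^{-i_*-1}$. If it occurs at stage $i$, put $y=\max(n_i,\Gamma)$. The pick succeeds with probability at least $1/y$, and then $Z/Z'\ge y^{1/5}\ge2$. Therefore
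$$\mathbb E\big[1_{\mathcal G}(Z/Z')^{15}\big]\ge6^{-i_*-1}\Gamma^2\ge1,$$
because $6^{i_*}\le(\log n)^8$. ∎

### 4.3. From Tests to Instance Optimality

**Theorem 1.** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. If*
$$M\ge k^{1+\delta}\exp\!\big(C_\delta(\log\log\tfrac1w)^2\big)+C\log\log\tfrac1\varepsilon,$$
*then there is a blindly instance optimal algorithm of order $k$, with constant $C_\delta$, that uses $(N/(w\varepsilon))^{C_\delta}$ signals and operations. Its decoder has $(B/w)^{O(1)}$ linear pieces.*

*Proof.* Call a round *good* if its estimate of $H$ is accurate and one of the following holds:

- the round is not stalled, and an update is made;
- the round is stalled, a test is made, and $\mathcal G$ occurs.

Suppose all rounds so far are good and contain $t\le q$ tests. A union bound gives $\Pr_\nu(W=1)\ge1/2$, so
$$w/2\le Z\le2^{-t}.$$
Thus $Z\ge Z_0$ and $t<q$. By Lemma 3, a trial whose rounds are good reaches a solved state within $2B+q$ rounds.

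After $j$ rounds, put $Y_j=4^jZ^{-15}$ if all were good, and $Y_j=0$ otherwise. Freeze this process at the first solved state. An accurate estimate and the correct coin occur together with probability at least $1/4$. By Proposition 3, the process is a submartingale with $Y_0=1$. Its final value is at most $4^{2B+q}(2/w)^{15}$, and it vanishes unless a solved state was visited. Hence a trial visits a solved state with probability at least
$$4^{-2B-q}(w/2)^{15}\ge(w\varepsilon)^{C}.$$

Run $(w\varepsilon)^{-O(1)}$ independent trials and collect their subspaces in $\mathcal L$. Except with probability $w\varepsilon/2$, some $F\in\mathcal L$ satisfies
$$\mathbb E_\nu\operatorname{dist}(x,F)^2\le2C_*\tau+2\varepsilon\operatorname{Tr}\Sigma .$$
Apply Proposition 1 with $d=8K$. The number of rows needed is $O(qK+rL+\log(B/w))$, which is within the stated bound by (10). ∎

## 5. Performance Bounds with the Optimal Number of Measurements

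The tests above need many rows because they classify individual signals reliably. This section uses tests that are useful only on average, with $m=\lceil k/q\rceil$ rows per probe. Take $C_*=16$ and $K=\lceil C_3k\rceil$, with $C_3$ chosen last.

For a unit vector $v$, (6) shows that the conditional mean of $\operatorname{sign}\langle v,z\rangle$ is $\psi(\langle v,p\rangle)$, where
$$\psi(t)=\operatorname{sign}(t)\Pr\big(|g_1|\sqrt{1-t^2}<\chi|t|\big),\qquad g_1\sim\mathcal N(0,1).$$
Bounding the Gaussian density above, and below near zero, gives
$$
c\min(1,mt^2)\le\psi(t)^2\le4mt^2 . \tag{11}
$$
Here we used $\mathbb E\chi\le\sqrt m$ and $\Pr(\chi\ge\sqrt m/2)\ge c$. The upper bound is trivial for $|t|\ge1/2$.

The test is $U=\psi(\langle v,p\rangle)^2$. It is not observed. However, the product of the signs from two probes has conditional mean $U$. Giving each test its own two blocks provides the estimate $\hat W$ required in Section 3.

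To choose $v$, let $K_0=\lceil C_4k/w\rceil$. Estimate the unweighted matrix $H_0=\mathbb E_\mu pp^T$ within $1/K_0$, with success probability at least $1/2$. Form the sum of the range of $G$ and the span of the $K_0$ leading eigenvectors of the estimate. Let $P$ project onto the part of this sum orthogonal to the range of $G$. Take a probe $z$, with $K$ rows, of one fresh signal, and let $v=Pz/\|Pz\|$. If $Pz=0$, take any unit vector.

**Proposition 4.** *Consider a stalled round in which (7) holds. With probability at least $cw$, there is a number $b\in[cw/q,1]$ such that*
$$\mathbb E_\nu\log U\ge\log(cb),\qquad\mathbb E_\mu[WU]\le C\,\frac kK\,bZ .$$
*The constants do not depend on $C_3\ge1$.*

*Proof.* By (2) and Lemma 2, for every vector $a$ we have $\langle a,p\rangle^2\ge c\,a^T\Lambda a$ with $\nu$-probability at least $1/2$. Thus $H_0\succeq cw\Lambda$.

Assume the estimate of $H_0$ is accurate. On the range of $I-G-P$, the quadratic form of $H_0$ is at most $3/K_0$. For $C_4$ large, that of $\Lambda$ is then at most $1/(16k)$. By (5), $\operatorname{Tr}((I-G-P)\Lambda)\le1/8$, and so $\operatorname{Tr}(P\Lambda)\ge1/8$. By (5) again, the $k$ leading eigenvalues of $P\Lambda P$ sum to at least $1/16$. Therefore
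$$\mathbb E_\nu\|\Lambda^{1/2}PTx\|^2=\ell\operatorname{Tr}\big((P\Lambda P)^2\big)\ge\frac{\ell}{256k}.$$

The fresh signal comes from $\nu$ with probability $w$. Condition on this and put $u=Pz$. By (2) and Lemma 2, the first term of (6) contributes to $\Lambda^{1/2}u$ a vector of squared norm at least $c/k$, with probability at least $0.9$. The Gaussian term is symmetric, so with conditional probability at least $1/2$ it does not reduce this norm. Moreover, $\mathbb E\,u^THu\le5Z/K$ and $\mathbb E\|u\|^2\le1+2K_0/K$. With probability at least $c$, we thus have
$$u^T\Lambda u\ge c/k,\qquad u^THu\le CZ/K,\qquad\|u\|^2\le C/w .$$

Put $b=\min(1,m\,v^T\Lambda v)$, so that $b\ge cw/q$. By (11), $\mathbb E_\mu[WU]\le4m\,v^THv$. If $b<1$, use $v^THv\le C(k/K)Z\,v^T\Lambda v$. If $b=1$, use (7) and $m\le k$. Either way the second inequality follows.

For the first, let $X=\langle v,Tx\rangle^2/(\ell\,v^T\Lambda v)$ for a new signal $x\sim\nu$. By (11),
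$$U\ge cb\,\frac{\min(1,X)}{\max(1,R^2/\ell)} .$$
By (2), $\mathbb E\log\min(1,X)\ge-C$. By Jensen's inequality, $\mathbb E\log\max(1,R^2/\ell)\le\log25$. ∎

**Theorem 2.** *If $M\ge C(k+\log\frac1w+\log\log\frac1\varepsilon)$, then there is a blindly instance optimal algorithm of order $k$, with an absolute constant, that uses $(N/\varepsilon)^{O(1)}(1/w)^{O(\log(1/w))}$ signals and operations. Its decoder has $(B/w)^{O(1)}$ linear pieces.*

*Proof.* Define good rounds as before, with the event of Proposition 4 in place of $\mathcal G$. After good rounds containing $t\le q$ tests, Jensen's inequality gives
$$w\prod_{s\le t}(cb_s)\ \le\ w\,e^{\mathbb E_\nu\log W}\ \le\ Z\ \le\ \prod_{s\le t}\frac{Ckb_s}K .$$
Choose $C_3$ so that $Ck/K\le c/2$. Then $w\le2^{-t}$, and hence $t<q$. The same inequalities justify the choice $Z_0=w(c'w/q)^q$, for an absolute $c'>0$.

By Lemma 3, good rounds lead to a solved state after at most $2B$ updates and fewer than $q$ tests. A trial therefore visits a solved state with probability at least $16^{-B}(cw)^q$. Repeat trials and apply Proposition 1, as in Theorem 1. The number of rows needed is $O(K+qm+\log(B/w))=O(k+\log(B/w))$. ∎

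## 6. Blind SCS with GMM

Every Gaussian, degenerate or not, is log-concave. A union bound over the components gives the following result.

**Corollary 1.** *Let $\mu=\sum_{j\le J}\pi_j\nu_j$ be a GMM with arbitrary means and covariances, and with all $\pi_j\ge w$. Under the conditions of Theorem 1 or Theorem 2, and with the corresponding constant $C_0$, the learned decoder satisfies*
$$
\mathbb E_{\mu,\Phi}\|x-\Delta(\Phi x)\|^2\le C_0\sum_j\pi_j\,\sigma_k^2(\nu_j)+\varepsilon\,\mathbb E_\mu\|x\|^2 \tag{12}
$$
*with probability at least $1-\varepsilon$.*

The sum in (12) is the error of an oracle that knows the mixture and each signal's label, and measures the $k$ leading principal directions of that component. The training collection itself can be reconstructed by splitting it in two and decoding each half with the decoder learned from the other.

The order $k+\log J$ is necessary even when the model is known. The argument is the standard channel capacity bound, as in [17].

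**Proposition 5.** *Let $C_0\ge1$, $\varepsilon\le1/40$, $J\ge16$ and $N\ge\max(k,J)$. Suppose that for every equally weighted GMM with at most $J$ components, some non-adaptive encoder with $M$ rows and some decoder satisfy (12). Then $M\ge c(C_0)(k+\log J)$.*

*Proof.* A standard Gaussian on $k$ coordinates has error at least $k-M$. Hence $M\ge(1-\varepsilon)k$.

Next let $x=e_j+\mathcal N(0,\frac tJI_J)$, with $j$ uniform and $t=1/(20C_0)$. The right side of (12) is at most $1/10$, so $\mathbb E\|\Delta(\Phi x)-e_j\|^2\le0.3$. The nearest basis vector then identifies $j$ with probability at least $0.4$. By Fano's inequality, the measurements carry at least $c\log J$ nats about $j$.

Restrict the rows of $\Phi$ to these $J$ coordinates and orthonormalize them. The average signal power per measurement is $1/J$, and the noise variance is $t/J$. The information is therefore at most $\frac M2\log(1+1/t)$. ∎

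The constants and exponents above are large, and no practical efficiency is claimed. The results do not analyze MAP-EM itself, and the probes rely on Gaussian matrices, so Bernoulli and subsampling encoders are not covered. Whether polynomial time is possible at $M=O(k+\log J)$ remains open.
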